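# Optimal Online Control of Population Dynamics on General Convex Control Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In online control of population dynamics, a controller steers a distribution over $d$ types under adversarial costs, adversarial inflow, and hard control constraints. The best previously stated regret against linear policies with mixing time $\tau$ is $\widetilde O(\tau^{7/2}\sqrt{dT})$, for constraints that restrict only the treated fraction of the population. We prove that the minimax regret is $\Theta(\sqrt{\tau dT\log d})$ when this fraction is fixed. Letting it vary adds at most $O(\sqrt{\tau T\log T})$. Our controllers run in polynomial time and allow arbitrary time-varying convex control sets.

We also show that the benchmark need not mix. If every control treats at least a fraction $\alpha$ of the population, regret $\widetilde O(\mathrm{poly}(d)\sqrt{T/\alpha})$ is attainable in polynomial time against all feasible linear policies. Finally, when the treated fraction can vary, every deterministic controller can be forced to incur linear regret. The earlier guarantee therefore cannot hold in the generality in which it was stated.

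## 1 Introduction

Population dynamics are a basic model in epidemiology, ecology, and evolutionary game theory. The state is a distribution over types. In each period a planner treats part of the population, the remainder evolves naturally, and newcomers arrive. Because total mass is conserved, no policy drives the state to zero. The strong stability assumption of nonstochastic control (Agarwal et al., 2019) therefore fails.

Golowich, Hazan, Lu, Rohatgi, and Sun (2024) formalized this setting as the *simplex linear dynamical system* and replaced stability by mixing. They state regret $\widetilde O(\tau^{7/2}\sqrt{dT})$ against linear policies that mix in $\tau$ steps. They also show that, without mixing, regret can be linear when controls have size $O(1/T)$.

Three questions remain. First, their bound is informative only when $T\gg\tau^7d$, and the correct dependence on $\tau$ and $d$ is unknown. Second, their control sets constrain only the treated fraction, and they leave general sets to future work. This excludes, for instance, a supply limit on one intervention. Third, their impossibility result does not say whether mixing is needed when controls have nonnegligible size.

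| Method | Control sets | Linear benchmark | Regret |
|---|---|---|---|
| Golowich et al. (2024) | interval of levels | $\tau$-mixing | $\widetilde O(\tau^{7/2}\sqrt{dT})$ as stated; see Section 4.3 |
| **This paper** | convex, single level | $\tau$-mixing | $\Theta(\sqrt{\tau dT\log d})$ |
| **This paper** | convex | $\tau$-mixing | $O(\sqrt{\tau T(d\log d+\log T)})$ |
| **This paper** | convex | recovery time at most $H$ | $O(d^{13/4}\log(dT)\sqrt{HT})$ |

*Table 1: Guarantees for 1-Lipschitz costs. The level of a control is the fraction of the population it treats. Level $\alpha$ has recovery time at most $1/\alpha$.*

### 1.1 Our contributions

We answer all three questions with one controller. It learns a hidden target, which may be infeasible or have negative entries, and plays the nearest feasible control in $\ell_1$. The cost of this projection is governed by a *recovery time*, which depends on a policy only through its level.

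1. **The minimax rate.** For a single level, we give matching upper and lower bounds of order $\sqrt{\tau dT\log d}$ (Theorems 4.1 and 4.2). The upper bound extends to arbitrary convex control sets with an additive $O(\sqrt{\tau T\log T})$.
2. **No mixing.** A polynomial-time controller competes with every feasible linear policy of bounded recovery time, including periodic and reducible ones (Theorem 4.4).
3. **Randomization is necessary.** If the level can vary, deterministic controllers incur linear regret already for $d=2$ and $\tau=3$ (Theorem 4.5).

### 1.2 Relation to prior work

**Population control.** The model and the idea of weighting past inflows by their surviving mass are due to Golowich et al. (2024), who build on the disturbance-action policies of Agarwal et al. (2019). Lu, Sun, and Zhang (2025) study partial observation, which we do not consider.

**Learning with memory and switching costs.** Anava et al. (2015) and Kumar et al. (2023) bound regret in terms of the memory of the losses. Our optimal rate requires a finer analysis, in which most parameters pay nothing for memory. Emek et al. (2020) and Xu (2026) reduce competition with simulated stateful policies to learning with switching costs. Xu obtains sharp rates for linear systems with unconstrained inputs, whereas our inputs are constrained and enter bilinearly. We use this kind of reduction to select the level, with the shrinking dartboard of Geulen et al. (2010).

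**Constraints.** Li et al. (2021) treat affine constraints in stable systems, and Asgari and Neely (2026) clip disturbance-action controls in storage systems. We use the distance penalty of Cutkosky and Orabona (2018). Projecting a hidden target in the same norm that measures its implementation error is a device of Pineci and Xu (2026).

**Universal filters.** Spectral filtering (Hazan et al., 2017) compresses the responses of symmetric systems into a fixed low-dimensional space. We construct such a space for all stochastic matrices. The construction uses the invariant polygons of Dmitriev and Dynkin (1946) and Karpelevich (1951), and classical facts about Blaschke products.

### 1.3 Notation and organization

Throughout, $d,T\ge2$ and $\tau\ge1$ are integers, $\Delta$ is the probability simplex in $\mathbb R^d$, and $\|\cdot\|$ is the $\ell_1$ norm or its induced matrix norm. Stochastic matrices have columns in $\Delta$. The Dobrushin coefficient is
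$$\delta(X)=\max\{\|Xe\|:\mathbf 1^\top e=0,\ \|e\|\le1\}.$$
On stochastic matrices it is at most 1, is submultiplicative, and equals half the largest distance between two columns. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. Running time counts arithmetic operations and calls to convex subroutines for values, subgradients, and projections.

Section 2 gives the model and the controller, Section 3 the reduction, and Section 4 the regret bounds. All proofs are in the appendices.

## 2 Model and controller

### 2.1 The simplex model

The stochastic $d\times d$ matrices $A,B$ and the initial state $x_1\in\Delta$ are known. Round $t=1,\dots,T$ proceeds as follows.

1. The controller sees a nonempty closed convex set $U_t\subseteq\{u\ge0:\|u\|\le1\}$ and chooses $u_t\in U_t$.
2. It pays $c_t(x_t,u_t)$ and observes $c_t$.
3. For some $\gamma_t\in[0,1]$ and $w_t\in\Delta$, the state becomes
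$$x_{t+1}=(1-\gamma_t)\big[(1-\|u_t\|)Ax_t+Bu_t\big]+\gamma_tw_t.\tag{1}$$
The controller observes $\gamma_t$ and $x_{t+1}$, and hence $\gamma_tw_t$.

Unless stated otherwise, the sequence $(U_t,c_t,\gamma_t,w_t)$ is fixed in advance. We call $\|u\|$ the *level* of $u$. Golowich et al. take $U_t=\{u\ge0:\underline\alpha\le\|u\|\le\overline\alpha\}$. An instance is *single-level* if all controls in all the sets $U_t$ have the same known level.

**Assumption 2.1.** Each $c_t$ is convex and satisfies $|c_t(x,u)-c_t(x',u')|\le\|x-x'\|+\|u-u'\|$.

For Lipschitz constant $L$, all bounds scale by $L$. We extend $c_t$ to $\mathbb R^{2d}$ by infimal convolution with this norm, which preserves both properties.

A *linear policy* $\pi=(\alpha,K)$ has a level $\alpha\in[0,1]$ and a stochastic matrix $K$, and plays $u_t^\pi=\alpha Kx_t^\pi$. Its closed loop is $C=(1-\alpha)A+\alpha BK$. It is *feasible* if $u_t^\pi\in U_t$ for every $t$ along its own trajectory. It is *$\tau$-mixing* if $C$ has a stationary distribution $\mu$ with $\|C^\tau p-\mu\|\le1/4$ for all $p\in\Delta$. This implies $\delta(C^\tau)\le1/4$.

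Let $\Pi_\tau^{\rm mix}$ be the class of feasible $\tau$-mixing linear policies. Regret against a nonempty class $\Pi$ is
$$R_T(\Pi)=\mathbb E\sum_{t}c_t(x_t,u_t)-\inf_{\pi\in\Pi}\sum_tc_t(x_t^\pi,u_t^\pi).$$

### 2.2 Recovery time

Define
$$\rho_k(\alpha)=(1-\alpha)^k\delta(A^k),\qquad h(\alpha)=\sum_{k=0}^{T-1}\rho_k(\alpha).$$
The recovery time $h(\alpha)$ measures how long two populations remain different when they receive the same controls of level $\alpha$. For $H\ge1$, let $\Pi_H^{\rm rec}$ be the class of feasible linear policies with $h(\alpha)\le H$.

**Lemma 2.2 (Recovery time).** The function $h$ is nonincreasing, and
$$1\le h\le T,\qquad \alpha h\le1,\qquad \sum_{k<T}(k+1)\rho_k\le h^2.$$
The level of every $\tau$-mixing policy satisfies $h(\alpha)\le3\tau$. In particular, $\Pi^{\rm mix}_\tau\subseteq\Pi^{\rm rec}_{3\tau}$.

The converse fails. If $\alpha=1$ and $B=I$, then $h=1$, while the closed loop can be any stochastic matrix.

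### 2.3 Hidden targets and the choice of level

Fix a level $\alpha$ and write $h=h(\alpha)$. A *base learner* at this level deterministically produces targets $v_t\in\mathbb R^d$ with $\mathbf 1^\top v_t=1$ and $\|v_t\|\le3$, using the data of earlier rounds. The targets drive a virtual state
$$y_1=x_1,\qquad y_{t+1}=(1-\gamma_t)\big[(1-\alpha)Ay_t+\alpha Bv_t\big]+\gamma_tw_t.\tag{2}$$
By induction, $\mathbf 1^\top y_t=1$ and $\|y_t\|\le3$. The learner is charged $f_t(y_t,v_t)$, where
$$f_t(y,v)=c_t(y,\alpha v)+3h\operatorname{dist}(\alpha v,U_t)$$
and distance is measured in $\ell_1$. Superscripts indicate the level when several are in use.

Call $\alpha$ *alive* at time $t$ if each of $U_1,\dots,U_t$ contains a control whose level is within $1/T$ of $\alpha$. In that case the penalty in $f_t(y_t,v_t)$ is at most $3h(4\alpha+1/T)\le15$. Hence
$$\ell_t(\alpha):=\big(f_t^\alpha(y_t^\alpha,v_t^\alpha)-c_t(0,0)+6\big)/27\in[0,1].$$

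**Algorithm 1.** Given $H$, run a base learner at every $\alpha\in\{0,1/T,\dots,1\}$ with $h(\alpha)\le H$. Set $\varepsilon=\sqrt{\ln(T+1)/(HT)}$. In round $t$:

1. Set $W_t(\alpha)=\exp(-\varepsilon\sum_{s<t}\ell_s(\alpha))$ for alive levels, and $W_t(\alpha)=0$ otherwise.
2. Keep $\alpha_t=\alpha_{t-1}$ with probability $W_t(\alpha_{t-1})/W_{t-1}(\alpha_{t-1})$. Otherwise, and in round 1, draw $\alpha_t$ with probability proportional to $W_t$.
3. Play a point $u_t\in U_t$ nearest to $\alpha_tv_t^{\alpha_t}$ in $\ell_1$.

If no level is alive, then $\Pi_H^{\rm rec}$ is empty and any feasible control may be played. On a single-level instance, we run only the learner at the known level and omit steps 1 and 2.

## 3 Reduction to delayed linear losses

The first lemma shows that the distance penalty pays for all present and future effects of projection.

**Lemma 3.1 (Implementation error).** Let $(x_t,u_t)$ follow (1) and let $(y_t,v_t)$ follow (2) at level $\alpha$. Put $r_t=\|u_t-\alpha v_t\|$. For every interval of rounds $I$ that starts at $t_0$,
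$$\sum_{t\in I}\big(\|x_t-y_t\|+r_t\big)\le h\|x_{t_0}-y_{t_0}\|+3h\sum_{t\in I}r_t.$$

Next we distribute each cost over the earlier targets that affect it. Define the survival factor $S_{s,t}=\prod_{r=s}^{t-1}(1-\gamma_r)$, with $S_{t,t}=1$. Set $b_0=4$ and $b_k=\alpha\rho_{k-1}$ for $1\le k\le T$. By Lemma 2.2,
$$b_k\le\alpha\quad(k\ge1),\qquad\sum_{k\ge1}b_k\le1,\qquad\sum_{k\ge1}kb_k\le\alpha h^2\le h.\tag{3}$$

**Lemma 3.2 (Linearization).** After round $t$, one can compute vectors $g_{t,s}$ for $s\le t$, with $\|g_{t,s}\|_\infty\le b_{t-s}S_{s,t}$, that have the following property. If targets $\bar v_t$ with $\mathbf 1^\top\bar v_t=1$ drive virtual states $\bar y_t$, then
$$\sum_t\big[f_t(y_t,v_t)-f_t(\bar y_t,\bar v_t)\big]\le\sum_t\sum_{s\le t}\langle g_{t,s},v_s-\bar v_s\rangle.\tag{4}$$

For a linear policy $\pi$ with matrix $K$, let $\Lambda_\alpha(\pi)$ denote the right side of (4) at $\bar v_s=Kx_s^\pi$.

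**Theorem 3.3 (Reduction).** Let $\pi\in\Pi_H^{\rm rec}$, and let $\alpha$ be its level rounded up to a multiple of $1/T$. Algorithm 1 satisfies
$$R_T(\{\pi\})\le\Lambda_\alpha(\pi)+O\big(\sqrt{HT\log T}+H\log T\big).$$
On a single-level instance with level $\alpha$, it satisfies $R_T(\{\pi\})\le\Lambda_\alpha(\pi)$.

Regret never exceeds $4T$, and $\min\{T,H\log T\}\le\sqrt{HT\log T}$. The term $H\log T$ can therefore be dropped from the bounds below.

## 4 Optimal and mixing-free guarantees

Both base learners describe the population by age. Put $\gamma_0=1$ and $w_0=x_1$, and define
$$m_{t,j}=S_{t-j+1,t}\,\gamma_{t-j}w_{t-j}\quad(1\le j\le t),\qquad m_{t,j}=0\quad(j>t).$$
Thus $m_{t,j}(i)$ is the mass present at time $t$ that has age $j$ and entered with type $i$. It does not depend on the controls. By induction on $t$,
$$\sum_j\|m_{t,j}\|=1,\qquad x_t^\pi=\sum_jC^{j-1}m_{t,j}.\tag{5}$$

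### 4.1 Mixing policies and the optimal dependence on $\tau$ and $d$

Let $\theta_j=4^{-\lfloor(j-1)/\tau\rfloor}$. The target is
$$v_t=P_0^t+\sum_{j=1}^T\sum_{i=1}^d\theta_j\,m_{t,j}(i)\,\big(P^t_{j,i,+}-P^t_{j,i,-}\big),\tag{6}$$
where every $P$ lies in $\Delta$. We call each such vector a *slot*. The stationary slot $P_0$ has weights $a_t=1$ and sign $+$. The age slot $(j,i,\pm)$ has weights $a_t=m_{t,j}(i)$ and sign $\pm$. Every slot starts uniform and is updated coordinatewise by
$$P^{t+1}\propto P^t\exp(-\eta G_t),\qquad G_t=\pm\sum_{s\le t}a_sg_{t,s}.\tag{7}$$
We take $\eta=\frac14\sqrt{\tau d\ln d/T}$ for age slots and $\eta=\frac14\sqrt{\ln d/(hT)}$ for the stationary slot.

**Theorem 4.1 (Upper bound).** With this base learner and $H=3\tau$, Algorithm 1 runs in time $\mathrm{poly}(d,T)$ and satisfies
$$R_T(\Pi^{\rm mix}_\tau)=O\Big(\sqrt{\tau T(d\log d+\log T)}\Big).$$
On single-level instances it is deterministic and satisfies $R_T(\Pi_\tau^{\rm mix})\le30\sqrt{\tau dT\ln d}$ on every sequence, including adaptively chosen ones.

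**Proof idea.** There are effectively $\tau d$ slots, and feedback can be delayed by about $\tau$ rounds. Multiplying these two costs would give regret of order $\tau\sqrt{dT\log d}$. However, each individual passes through a given age only once, and the individuals present at any time have total mass one. An age slot therefore never has much feedback outstanding. Only the stationary slot pays for the delay.

**Theorem 4.2 (Matching lower bound).** Let $d\ge7$, $\tau\ge12$, and $T\ge\tau d\ln d$. There is a system with $U_t=\{u\ge0:\|u\|=1/\lfloor\tau/6\rfloor\}$ on which every randomized controller has
$$R_T(\Pi^{\rm mix}_\tau)=\Omega\big(\sqrt{\tau dT\log d}\big)$$
for some fixed sequence of linear costs.

**Proof idea.** A cost that persists for $\tau$ rounds could normally be exploited by reacting to it. We choose costs whose sum telescopes to a function of the state at the moment they are first revealed. Later reactions then have no value.

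### 4.2 Policies that do not mix

Without mixing, the matrices $C^{j-1}$ in (5) need not converge, so learning each age separately is too costly. Instead we use the fact that their dependence on $j$ is approximately low-dimensional, uniformly over all chains.

**Lemma 4.3 (A universal space for Markov chains).** There is an explicit subspace $V\subseteq\mathbb R^T$ of dimension $O(d^{9/2}\log^2(dT))$ with the following property. For every stochastic $d\times d$ matrix $C$, every $p\in\Delta$, and every $f\in[-1,1]^d$, the sequence $(f^\top C^{j-1}p)_{j\le T}$ is within $1/(d^2T)$ of $V$ in the supremum norm.

**Theorem 4.4 (Control without mixing).** For every $H\ge1$, there is a base learner with which Algorithm 1 runs in time $\mathrm{poly}(d,T)$ and satisfies
$$R_T(\Pi_H^{\rm rec})=O\big(d^{13/4}\log(dT)\sqrt{HT}\big).$$

If every allowed control has level at least $\underline\alpha>0$, then $H=1/\underline\alpha$ covers all feasible linear policies. If $A$ itself mixes in $\tau_A$ steps, then $H=3\tau_A$ covers them all. The instance in Theorem 4.2 has $h\le\tau/6$, so the dependence on $H$ and $T$ is optimal up to the logarithm. The linear lower bound of Golowich et al. has levels $O(1/T)$, where $h$ can be of order $T$.

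### 4.3 Randomization is necessary when the level can vary

**Theorem 4.5 (Deterministic controllers fail).** There is a system with $d=2$ and $U_t=\{u\ge0:1/2\le\|u\|\le1\}$ on which every deterministic controller has $R_T(\Pi^{\rm mix}_3)\ge T/98-1$ for some sequence of affine costs. An adaptive adversary forces the same bound on every randomized controller.

The main guarantee of Golowich et al. (arXiv:2406.01799) is stated for a deterministic algorithm and any interval of levels. Theorem 4.5 shows that it cannot hold in that generality. The obstruction is that the state is not affine in the level, so a convex cost need not be convex in the policy parameters. The obstruction disappears when $\underline\alpha=\overline\alpha$. For an interval of levels, Theorem 4.1 supplies a valid guarantee against oblivious adversaries.

## 5 Conclusion

At a fixed level, the minimax regret against $\tau$-mixing linear policies is $\Theta(\sqrt{\tau dT\log d})$, and general convex constraints do not increase it. A variable level requires randomization and costs at most an additional $O(\sqrt{\tau T\log T})$. Bounded recovery time suffices for efficient learning even when the benchmark never mixes.

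Two quantitative gaps remain. We have no lower bound matching the additional term, which matters only when $\log T$ exceeds $d\log d$. The exponent of $d$ in Theorem 4.4 is also larger than the lower bound of $1/2$.

## Appendix A. Omitted proofs from Sections 2 and 3

### A.1 Proof of Lemma 2.2

Each $\rho_k$ is nonincreasing in $\alpha$, with $\rho_0=1$ and $\rho_k\le(1-\alpha)^k$. This gives monotonicity and the first two bounds. Submultiplicativity gives $(k+1)\rho_k\le\sum_{a=0}^k\rho_a\rho_{k-a}$, and summing over $k<T$ gives the third.

Now let the policy be $\tau$-mixing and put $q=(1-\alpha)^\tau$. Expanding the power gives $C^\tau=qA^\tau+(1-q)R$ for some stochastic $R$. Since $\delta$ is a seminorm,
$$\rho_\tau=q\,\delta(A^\tau)\le\min\{q,\ \tfrac14+1-q\}\le\tfrac58.$$
Hence $h\le\tau\sum_{k\ge0}(5/8)^k\le3\tau$. ∎

### A.2 Proof of Lemma 3.1

The vector $e_t=x_t-y_t$ has sum zero. Subtracting (2) from (1) gives
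$$e_{t+1}=(1-\gamma_t)\big[(1-\alpha)Ae_t+\xi_t\big],\qquad\xi_t=(\alpha-\|u_t\|)Ax_t+B(u_t-\alpha v_t).$$
Since $\alpha-\|u_t\|=\mathbf 1^\top(\alpha v_t-u_t)$, the vector $\xi_t$ has sum zero and norm at most $2r_t$. Unrolling the recursion,
$$\|e_t\|\le\rho_{t-t_0}\|e_{t_0}\|+2\sum_{s=t_0}^{t-1}\rho_{t-1-s}\,r_s.$$
Sum over $t\in I$ and use $2h+1\le3h$. ∎

### A.3 Proof of Lemma 3.2

Let $(p_t,p'_t)$ be a subgradient of the convex function $f_t$ at $(y_t,v_t)$. Then $\|p_t\|_\infty\le1$ and $\|p'_t\|_\infty\le\alpha(1+3h)\le4$. By (2),
$$y_t-\bar y_t=\sum_{s<t}S_{s,t}\,\alpha(1-\alpha)^{t-1-s}A^{t-1-s}B(v_s-\bar v_s).$$
Set $g_{t,t}=p'_t$. For $s<t$, let $g_{t,s}$ be the vector
$$S_{s,t}\,\alpha(1-\alpha)^{t-1-s}(A^{t-1-s}B)^\top p_t,$$
with the midpoint of its largest and smallest entries subtracted from every entry. This shift does not change inner products with the zero-sum vector $v_s-\bar v_s$.

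Any two entries of $(A^kB)^\top p_t$ differ by at most $2\delta(A^k)$, so $\|g_{t,s}\|_\infty\le b_{t-s}S_{s,t}$. The subgradient inequality now gives (4). ∎

### A.4 Proof of Theorem 3.3

**The comparator.** By monotonicity, $h(\alpha)\le H$. Since $\pi$ is feasible, $\alpha$ is always alive. Let $\bar v_t=Kx_t^\pi$ drive $\bar y_t$ at level $\alpha$. Then $\|u_t^\pi-\alpha\bar v_t\|\le1/T$, so the total penalty of $\bar v$ is at most $3H$. Lemma 3.1, applied to the trajectory of $\pi$, bounds the total difference in costs by another $3H$. Together with (4),
$$\sum_tf_t^\alpha(y_t^\alpha,v_t^\alpha)\le\sum_tc_t(x_t^\pi,u_t^\pi)+\Lambda_\alpha(\pi)+6H.\tag{8}$$

**The controller.** Split time into maximal runs on which $\alpha_t$ is constant. At the start of a run, the real and virtual states are at distance at most 4. During the run, $r_t=\operatorname{dist}(\alpha_tv_t^{\alpha_t},U_t)$, because the projection is in $\ell_1$. Lemma 3.1 and Assumption 2.1 give
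$$\sum_tc_t(x_t,u_t)\le\sum_tf_t^{\alpha_t}(y_t^{\alpha_t},v_t^{\alpha_t})+4H\cdot\#\{\text{runs}\}.\tag{9}$$

On a single-level instance there is no rounding, and there is one run, which starts with $x_1=y_1$. The last terms of (8) and (9) are then absent, which proves the second claim.

**The choice of level.** The weights do not depend on the controller's randomness and are nonincreasing in $t$. Let $\Phi_t$ be their sum, where $\Phi_{T+1}$ uses the levels alive at time $T$. By induction, $\alpha_t$ has law $W_t/\Phi_t$, and a redraw at time $t\ge2$ has probability
$$1-\Phi_t/\Phi_{t-1}\le\ln(\Phi_{t-1}/\Phi_t).$$
We have $\Phi_1\le T+1$ and $\Phi_{T+1}\ge\exp(-\varepsilon\sum_t\ell_t(\alpha))\ge e^{-\varepsilon T}$. The expected number of runs is therefore at most $1+\ln(T+1)+\varepsilon T$.

Hoeffding's lemma gives $\ln(\Phi_{t+1}/\Phi_t)\le-\varepsilon\,\mathbb E\ell_t(\alpha_t)+\varepsilon^2/8$. Summing,
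$$\sum_t\big[\mathbb E\ell_t(\alpha_t)-\ell_t(\alpha)\big]\le\frac{\ln(T+1)}\varepsilon+\frac{\varepsilon T}8.$$
Multiply by 27, combine with (8) and (9), and substitute $\varepsilon$. ∎

## Appendix B. Omitted proofs from Section 4

### B.1 Proof of Theorem 4.1

By (5), the target (6) has sum 1 and norm at most 3, as required.

**Representing the comparator.** Let $\pi$ be $\tau$-mixing, with stationary distribution $\mu$. Writing $\mathbf e_i$ for the coordinate vectors, (5) gives
$$Kx_t^\pi=K\mu+\sum_{j,i}m_{t,j}(i)\,KC^{j-1}(\mathbf e_i-\mu).$$
The vector $KC^{j-1}(\mathbf e_i-\mu)$ has sum zero and norm at most $2\theta_j$. Its positive and negative parts thus have equal mass, at most $\theta_j$. After padding both by the same nonnegative vector, it equals $\theta_j(P^*_{j,i,+}-P^*_{j,i,-})$ for two points of $\Delta$.

Hence $Kx_t^\pi$ has the form (6) with constant slots, where $P_0^*=K\mu$. Consequently $\Lambda_\alpha(\pi)$ is the sum over slots of
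$$\Lambda^{\rm slot}=\sum_t\sum_{s\le t}a_s\langle\pm g_{t,s},P^s-P^*\rangle,$$
with coefficient $\theta_j$ for an age slot and 1 for the stationary slot.

**One slot.** Put $N_t=\sum_{s\le t}a_sb_{t-s}S_{s,t}$, so that $\|G_t\|_\infty\le N_t$. By (3), $N_t\le5$ and $\sum_tN_t\le5\sum_sa_s$. The standard regret and stability bounds for exponential weights give
$$\sum_t\langle G_t,P^t-P^*\rangle\le\frac{\ln d}\eta+\frac\eta2\sum_tN_t^2,\qquad\|P^{t+1}-P^t\|\le\eta N_t.$$
Writing $P^s-P^*=(P^t-P^*)+(P^s-P^t)$, we obtain
$$\Lambda^{\rm slot}\le\frac{\ln d}\eta+\eta\sum_sa_s\Big(\frac{25}2+D_s\Big),\qquad D_s=\sum_{t>s}b_{t-s}\,S_{s,t}\sum_{r=s}^{t-1}N_r.\tag{10}$$

For the stationary slot, $D_s\le5\sum_kkb_k\le5h$. Its contribution is at most
$$\frac{\ln d}\eta+\frac{35}2\eta hT\le8.4\sqrt{hT\ln d}.$$

**Conservation of mass.** For an age slot and $j\le r\le t$, we have $S_{r,t}a_r=m_{t,j+t-r}(i)$, while $a_r=0$ for $r<j$. Different values of $r$ give different ages at time $t$. By (5),
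$$\sum_{r\le t}S_{r,t}\,a_r\le1\qquad\text{for every }t.\tag{11}$$
We use (11) twice. First, since $b_k\le\alpha$ for $k\ge1$, it gives $N_r\le4a_r+\alpha$. Second, since $S_{s,t}\le S_{r,t}$ for $s\le r\le t$, it gives
$$S_{s,t}\sum_{r=s}^{t-1}N_r\le4+\alpha(t-s).$$
By (3), $D_s\le4+\alpha h\le5$.

**Summing over slots.** The coefficients of the age slots sum to $2d\sum_j\theta_j\le8\tau d/3$. In each round, their weights $a_s$ sum to 2. By (10), their total contribution is at most
$$\frac{8\tau d\ln d}{3\eta}+35\eta T\le19.5\sqrt{\tau dT\ln d}.$$
Since $h\le3\tau\le\frac32\tau d$, adding the stationary slot gives $\Lambda_\alpha(\pi)\le30\sqrt{\tau dT\ln d}$. Lemma 2.2 and Theorem 3.3 yield both regret bounds. There are at most $T+1$ levels and $2dT+1$ slots per level, so the running time is polynomial. ∎

### B.2 Proof of Theorem 4.2

Set $n=\lfloor\tau/6\rfloor\ge2$, $\alpha=1/n$, $\ell=\lfloor\log_2((d-1)/3)\rfloor\ge1$, and $k=2^\ell$.

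**The system.** Label $k$ control coordinates by strings $a\in\{\pm1\}^\ell$, and call the other coordinates null. Among the types, designate $k$ *contexts*, a *young* and a *mature* type for each string $a$, and a sink.

The matrix $A$ moves young $a$ to mature $a$ with probability $\alpha$, and otherwise leaves all mass in place. The matrix $B$ sends control $a$ to young $a$, and null controls to the sink.

For each map $\kappa$ from contexts to strings, let $\pi_\kappa$ be the level-$\alpha$ policy that assigns control $\kappa(s)$ to context $s$ and a null control to every other type. An individual treated twice is in the sink and remains there. The probability of fewer than two treatments in $6n$ steps is at most $2(1-\alpha)^{3n}\le2e^{-3}<1/8$. So every $\pi_\kappa$ is $\tau$-mixing.

**The costs.** For each context $s$ and bit position $i\le\ell$, schedule $m=\lfloor T/(2nk\ell)\rfloor\ge1$ epochs of length $2n$. Leftover rounds have zero cost. Each epoch starts with all mass in its context. This is arranged through $x_1$ and by taking $\gamma=1$ in the last round of the preceding epoch. In all other rounds, $\gamma=0$.

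Number the rounds of an epoch $0,\dots,2n-1$, and draw an independent uniform sign $\xi$ for it. Let $\sigma\in\mathbb R^d$ equal $\xi a_i$ on mature type $a$, and zero on all other types. Put $\lambda_r=(2n-r)\sigma/2$. The first $n$ rounds have zero cost. For $r\ge n$, set
$$c_r(x,u)=\big\langle\lambda_r-(1-\alpha)A^\top\lambda_{r+1},\,x\big\rangle.$$
The coefficients have absolute value $(1+\alpha(2n-r-1))/2\le1$ on mature types, at most $1/2$ on young types, and zero elsewhere. So Assumption 2.1 holds.

We have $B^\top\lambda_r=0$ and $\lambda_{2n}=0$. By (1), for any feasible controls the cost of the epoch telescopes to
$$\langle\lambda_n,x_n\rangle=\tfrac n2\langle\sigma,x_n\rangle.$$

**The regret.** The controller's state $x_n$ is independent of $\xi$, so its expected cost is zero.

Under $\pi_\kappa$, the mature mass at time $n$ consists of individuals who were treated exactly once and matured afterwards. All of it has label $\kappa(s)$, and it equals
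$$\alpha(1-\alpha)^{n-1}\sum_{j=0}^{n-1}\big(1-(1-\alpha)^j\big)=(1-\alpha)^{2n-1}\ge\frac1{16}.$$
The $k\ell$ bits $\kappa(s)_i$ can be optimized separately in hindsight, each against a sum of $m$ independent signs. By Khintchine's inequality, the expected regret is at least
$$\frac n{32}\,k\ell\sqrt{\frac m2}\ge\frac1{32}\sqrt{\frac{nk\ell T}8}=\Omega\big(\sqrt{\tau dT\log d}\big).$$
Some fixed choice of signs attains at least this value. ∎

### B.3 Proof of Lemma 4.3

**Step 1: location of the eigenvalues.** We show that for each eigenvalue $\lambda=re^{\mathrm i\vartheta}$ of $C$, there are integers $a$ and $1\le k<2d$ with
$$|\vartheta-2\pi a/k|\le9d^{3/2}(1-r).\tag{12}$$
For $\lambda\in[0,1]$, take $\vartheta=a=0$. Otherwise, let $Q\subset\mathbb C$ be the convex hull of the coordinates of an eigenvector of $C^\top$ for $\lambda$. Stochasticity gives $\lambda Q\subseteq Q$. The averages of $1,\lambda,\lambda^2,\dots$ tend to zero, so $0\in Q$. Also $Q\ne\{0\}$.

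The support function $s(\phi)=\max_{z\in Q}\operatorname{Re}(e^{-\mathrm i\phi}z)$ is nonnegative and satisfies $r\,s(\phi-\vartheta)\le s(\phi)$. Thus $s(\phi-\vartheta)-s(\phi)$ is at most $(1-r)s(\phi-\vartheta)$ and has integral zero. Its $L^1$ norm is therefore at most $2(1-r)\int s$. In terms of Fourier coefficients,
$$|1-e^{\mathrm ik\vartheta}|\,|\hat s(k)|\le2(1-r)\,\hat s(0).\tag{13}$$

The distribution $s+s''$ is a positive measure with at most $d$ atoms, located at the outer edge normals of $Q$. (A segment has two.) Normalize it to a probability measure $\nu$, so that $\hat\nu(k)=(1-k^2)\hat s(k)/\hat s(0)$.

The Fejér kernel of order $2d$ is nonnegative and equals $2d$ at zero. Integrating it over differences of two independent samples from $\nu$ gives
$$\sum_{|k|<2d}\Big(1-\frac{|k|}{2d}\Big)|\hat\nu(k)|^2\ge2d\sum_\phi\nu(\{\phi\})^2\ge2.$$
The term $k=0$ equals 1, and the other weights sum to $2d-1$. So $|\hat\nu(k)|\ge(2d)^{-1/2}$ for some $1\le k<2d$. For this $k$, (13) gives
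$$|1-e^{\mathrm ik\vartheta}|\le2\sqrt{2d}\,k^2(1-r).$$
Since $\operatorname{dist}(k\vartheta,2\pi\mathbb Z)\le\frac\pi2|1-e^{\mathrm ik\vartheta}|$, (12) follows.

**Step 2: a function that is small on every spectrum.** Put $\varrho=1-1/T$ and $\zeta=\varrho\lambda$. Then $1-|\zeta|\ge\max\{1-r,1/T\}$. So for some integer $0\le l\le\log_2T$,
$$2^{-l-1}<1-|\zeta|\le2^{-l},\qquad|\vartheta-2\pi a/k|\le9d^{3/2}2^{-l}.$$
For each $l$ and each of the $O(d^2)$ fractions $a/k$ modulo 1, cover this region by a polar grid with radial and angular spacing $2^{-l-3}$. This yields a set $\mathcal Z$ of $O(d^{7/2}\log T)$ points in the open unit disc, independent of $C$. Every $\zeta$ is within $(1-|\zeta|)/2$ of some point of $\mathcal Z$. Define
$$\varphi(\omega)=\prod_{z\in\mathcal Z}\frac{\omega-z}{1-\bar z\omega}.$$
Each factor has modulus at most 1 in the disc, and $|1-\bar z\zeta|\ge1-|\zeta|$. Hence $|\varphi(\zeta)|\le1/2$.

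**Step 3: from the spectrum to the norm.** Let $F=\varphi(\varrho C)$. Its eigenvalues $\beta_1,\dots,\beta_d$ have modulus at most $1/2$. The Taylor coefficients of $\varphi$ have modulus at most 1 and $\|C^j\|=1$, so $\|F\|\le\sum_j\varrho^j=T$.

For $n\ge d$, Newton interpolation and the Cayley–Hamilton theorem give
$$F^n=\sum_{k=0}^{d-1}q_k\prod_{i\le k}(F-\beta_iI),$$
where $q_k$ is the sum of the $\binom nk$ monomials of degree $n-k$ in $\beta_1,\dots,\beta_{k+1}$. Therefore
$$\|F^n\|\le2^{-n}\sum_{k<d}\big(n(2T+1)\big)^k\le2^{-n}(3nT)^d.$$
Choose $n=O(d\log(dT))$ so that this is at most $(dT)^{-4}$.

**Step 4: the subspace.** Write $\varphi^n(\omega)=\sum_{j\ge0}\psi_j\omega^j$. Since $|\varphi|=1$ on the unit circle, the right shifts of $(\bar\psi_j)_{j\ge0}$ are orthonormal in $\ell^2$. Let $V_0$ be their orthogonal complement.

This is the model space of a finite Blaschke product. Its dimension equals the degree $n|\mathcal Z|$, and it is spanned by the sequences $j\mapsto\binom jkz^{j-k}$ with $z\in\mathcal Z$ and $0\le k<n$ (Garcia et al., 2016, Chapter 5).

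Let $a_j=f^\top(\varrho C)^jp$ for $j\ge0$. Its inner product with the $k$th shift is
$$\sum_j\psi_ja_{j+k}=f^\top F^n(\varrho C)^kp,$$
which has modulus at most $(dT)^{-4}\varrho^k$. So $(a_j)$ is within $\sqrt T(dT)^{-4}$ of $V_0$ in $\ell^2$.

Obtain $V$ from $V_0$ by restricting to $0\le j<T$, multiplying coordinate $j$ by $\varrho^{-j}\le e$, and taking real parts. Then $\dim V\le2n|\mathcal Z|=O(d^{9/2}\log^2(dT))$. The approximation error is at most $e\sqrt T(dT)^{-4}\le1/(d^2T)$. ∎

### B.4 Proof of Theorem 4.4

Let $D=\dim V$. Let $E$ be the space of sequences $Z=(Z_j)_{j\le T}$ of $d\times d$ matrices whose columns sum to zero and whose entry sequences lie in $V$. Put $\|Z\|=\max_j\|Z_j\|$. For $\|Z\|\le2$, the target
$$v_t(Z)=\mathbf 1/d+\sum_jZ_jm_{t,j}$$
has sum 1 and norm at most 3.

**Representing the comparator.** Fix any linear policy $\pi$, and let $J=I-\mathbf 1\mathbf 1^\top/d$. Approximate each entry sequence of $(KC^{j-1})_j$ by Lemma 4.3, and multiply on the left by $J$. This gives $Z^*\in E$ with
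$$\|Z_j^*-JKC^{j-1}\|\le\frac2{dT}.$$
Since $\|JKC^{j-1}\|\le2-2/d$, we have $\|Z^*\|\le2$. By (5), $\|v_t(Z^*)-Kx_t^\pi\|\le1/T$.

**A Euclidean norm.** By Kiefer and Wolfowitz (1960), there is a distribution $\nu$ on $\{1,\dots,T\}$ with $\max_j\phi_j^2\le D\sum_j\nu_j\phi_j^2$ for all $\phi\in V$. A distribution achieving this with $2D$ in place of $D$ can be found in polynomial time (Khachiyan, 1996). Using the latter, define
$$|Z|^2=2Dd\sum_j\nu_j\|Z_j\|_F^2.$$
For any $d\times d$ matrix $X$, we have $\|X\|^2\le d\|X\|_F^2$ and $\|X\|_F^2\le d\|X\|^2$. Applying the property of $\nu$ to each entry gives
$$\|Z\|^2\le|Z|^2\le2Dd^2\|Z\|^2.$$

**The learner.** Starting from $Z^1=0$, run projected gradient descent in the norm $|\cdot|$ on $\{Z\in E:\|Z\|\le2\}$, with stepsize $\eta$ and linear losses
$$G_t(Z)=\sum_{s\le t}\Big\langle g_{t,s},\sum_jZ_jm_{s,j}\Big\rangle.$$
Output $v_t=v_t(Z^t)$.

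By (3) and (5), $G_t$ has dual norm at most 5. Hence $\|Z^t-Z^s\|\le5\eta(t-s)$, and
$$\sum_tG_t(Z^t-Z^*)\le\frac{|Z^*|^2}{2\eta}+\frac{25}2\eta T\le\frac{4Dd^2}\eta+\frac{25}2\eta T.$$
Replacing $Z^t$ by $Z^s$ in the terms $g_{t,s}$ costs at most $5\eta T\sum_kkb_k\le5\eta hT$. Replacing $v_s(Z^*)$ by $Kx_s^\pi$ costs at most 5. With $\eta=\frac d2\sqrt{D/(hT)}$, we obtain
$$\Lambda_\alpha(\pi)\le17\,d\sqrt{DhT}+5.$$
Substitute $D=O(d^{9/2}\log^2(dT))$ and $h\le H$, and apply Theorem 3.3. ∎

### B.5 Proof of Theorem 4.5

Take $A=I$, let both columns of $B$ equal $\mathbf e_1$, and set $\gamma_t=1/2$, $w_t=\mathbf e_2$, and $x_1=(1/2,1/2)$. Use the affine coordinates $s=6x(2)-3$ and $a=2(1-\|u\|)\in[0,1]$. Then (1) becomes
$$s_1=0,\qquad s_{t+1}=a_t(3+s_t)/4,$$
so $s_t\in[0,1]$.

Let $\xi_t=1$ if the controller's state has $s_t\ge1/2$, and let $\xi_t=-1$ otherwise. Define the cost by
$$7c_t(x,u)=a-s+\tfrac17\,\xi_t\big(s-\tfrac12\big).$$
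It is affine and satisfies Assumption 2.1. For a deterministic controller, the whole cost sequence can be computed in advance.

Direct expansion gives
$$a_t-s_t=\tfrac17\big[a_t(1-s_t)+(1-a_t)s_t\big]+\tfrac87(s_{t+1}-s_t).$$
The bracket is at least $\min\{s_t,1-s_t\}=\frac12-|s_t-\frac12|$. Therefore
$$7c_t(x_t,u_t)\ge\tfrac1{14}+\tfrac87(s_{t+1}-s_t),$$
and the controller's total cost is at least $T/98$.

Now consider linear policies of levels 1 and $1/2$. Their closed loops are $(1-\alpha)I+\alpha\mathbf e_1\mathbf 1^\top$, so both are 3-mixing. The first has $a_t=s_t=0$. The second has $a_t=1$ and $1-s_t=4^{1-t}$. In the sum of their costs the terms $\pm\xi_t/98$ cancel, and the remainder is at most $\frac8{49}\sum_t4^{1-t}<1$. One of the two policies therefore has total cost below 1.

The argument holds on every trajectory. It thus also applies to a randomized controller when the adversary observes $x_t$ before choosing $c_t$. ∎
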